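\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\Var}{Var}

\title{\bf A short proof that stratified doubly-adaptive biased coins achieve the efficiency bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariate-adjusted response-adaptive randomization (CARA) lets a clinical trial learn a separate treatment allocation for each type of patient. \citet{XinMa} showed that, when a doubly-adaptive biased coin is run in each stratum, the stratified difference-in-means estimator achieves the efficiency bound of \citet{Armstrong}. We give a short, self-contained proof whose only limit theorems are the strong law and the central limit theorem for i.i.d.\ variables. The proof compares the trial with coins of fixed bias driven by the same random numbers. One comparison identifies the limiting allocation, and a second replaces the estimator by an i.i.d.\ average. Second moments suffice, and neither the target nor the estimating equations need be differentiable. We also show that the original statement implicitly requires that no treatment be abandoned in any stratum. This condition is necessary as well as sufficient, and we verify it for continuous targets with values in $(0,1)$ and for truncated targets.
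\end{abstract}

\section{Introduction}

In precision medicine, the best division of patients between two treatments may vary with their covariates, and it is unknown when a trial begins. Covariate-adjusted response-adaptive randomization (CARA) estimates this division as responses accrue. A basic example runs the doubly-adaptive biased coin design (DBCD) of \citet{Eisele} and \citet{HuZhang} separately in each stratum.

For i.i.d.\ data, \citet{Hahn} found the efficiency bound for the average treatment effect. \citet{Armstrong} proved that adaptive designs cannot improve on this bound once it has been minimized over the admissible allocations. The main theorem of \citet[Theorem 4.2]{XinMa} states that the stratified difference-in-means estimator achieves the minimized bound under stratified DBCD.

Their proof imports the strong law and the central limit theorem for a single DBCD from \citet[Theorem 4]{Ye}. It then conditions on the covariates and combines the strata through two lemmas on conditional weak convergence. The shortest complete alternative that we can assemble from the literature has three steps. First, the responses on each arm behave as an i.i.d.\ sample \citep{Doob,MelfiPage}, so the design parameters are consistently estimated \citep{Huber}. Second, the allocation proportions converge, by a martingale strong law combined with a last-passage or downcrossing argument \citep{HuZhang,HuZhangHe,BAZ}. Third, normality follows from a martingale central limit theorem, as in Appendix C of \citet{XinMa} for a related design, or from a central limit theorem for random sample sizes \citep{MelfiPage}. Recent analyses of other targeting rules also rest on martingale limit theory \citep{Yagouti,BAFZ,TuHu}.

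We keep the first step and replace the other two by one device. Write each assignment as $W_i=I\{U_i\le q_{i-1}(X_i)\}$ with $U_i$ uniform, and compare it with the fixed coin $I\{U_i\le a\}$. If $a$ exceeds the upper limit of the estimated target, the design eventually cannot extend a lead over this coin. This gives the limiting allocation on each sample path. If $a$ is the true target, the design and the coin rarely disagree, and one variance calculation reduces the estimator to an i.i.d.\ average. No martingale limit theorem, maximal inequality, last-passage time or conditional weak convergence is needed, and there is no separate step for combining strata.

Coupling through common uniforms is an old idea. It is familiar for urn processes \citep{HLS}, and our second comparison is the sequential counterpart of arguments for two-stage and batched experiments \citep{HHK,LiOwen}. The observation that an estimator converges whether or not its arm is sampled infinitely often appears in \citet{HuZhangHe} and \citet{Yagouti}. Our contribution is the pathwise comparison in Lemma~\ref{lem:coin}, which we have not seen used for DBCD, and the resulting reduction of the whole theorem to i.i.d.\ limit theory.

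The original statement needs one correction. Its assumptions allow the estimated target to stay at zero, so that a treatment is abandoned, and the conclusion can then fail. We exclude abandonment and show that doing so is necessary. Our theorem therefore covers every case in which the original conclusion is true, under weaker moment and smoothness assumptions.

Section 2 gives the framework and Section 3 recalls the bound. Section 4 contains the proof, and Section 5 concludes. Appendix A reproves the classical i.i.d.\ consistency theorem that we use. Appendix B, on which the proof does not depend, justifies the correction.

\section{Framework}

\subsection{Setup}

Let $(X_i,Y_i(0),Y_i(1))$, $i\ge1$, be i.i.d. The covariate takes values in a finite set $\mathcal X$, with $p(x)=P(X_i=x)>0$. Finiteness is implicit in \citet{XinMa}: otherwise the estimator below would be undefined infinitely often, namely whenever a new stratum appears. Let $P_{x,w}$ be the law of $Y_i(w)$ given $X_i=x$, with mean $\mu(x,w)$ and variance $\sigma^2(x,w)$. Put
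\[
\Delta(x)=\mu(x,1)-\mu(x,0),\qquad \tau=E\Delta(X_i),\qquad \tilde Y_i(w)=Y_i(w)-\mu(X_i,w).
\]

Subject $i$ receives $W_i\in\{0,1\}$, and $Y_i=Y_i(W_i)$ is observed. The \emph{cell} $(x,w)$ is the set of all $i\geq 1$ with $X_i=x$ and $W_i=w$. Among the first $n$ subjects, let $N_n(x)$ be the number in stratum $x$, let $N_n(x,w)$ be the number in cell $(x,w)$, and let $\hat\mu_n(x,w)$ be the average response in that cell. Once every cell is occupied, the stratified difference-in-means estimator is
\[
\hat\tau_n=\sum_{x\in\mathcal X}\frac{N_n(x)}{n}\{\hat\mu_n(x,1)-\hat\mu_n(x,0)\}.
\]
Before that time, set $\hat\tau_n=0$.

\subsection{Allocation based on optimization}

For an allocation $\pi:\mathcal X\to(0,1)$, Hahn's bound is
\[
v_\pi=\Var\{\Delta(X_i)\}+\sum_{x\in\mathcal X}p(x)\left\{\frac{\sigma^2(x,1)}{\pi(x)}+\frac{\sigma^2(x,0)}{1-\pi(x)}\right\}.
\]
Ethical or budgetary restrictions are described by a vector-valued function $r$ and a vector $c$. An optimal allocation $\pi^*$ solves
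\begin{equation}\label{eq:opt}
\min_\pi v_\pi\quad\text{subject to}\quad E[r(X_i,1)\pi(X_i)+r(X_i,0)\{1-\pi(X_i)\}]\le c.
\end{equation}
Without constraints, this gives the Neyman allocation $\sigma(x,1)/\{\sigma(x,0)+\sigma(x,1)\}$.

\section{The asymptotic efficiency bound for CARA}

Consider sequential designs that respect the constraint on average:
\begin{equation}\label{eq:ave}
\frac1n\sum_{i=1}^n r(X_i,W_i)\le c+o_P(1).
\end{equation}
The number $v_{\pi^*}$ is called the efficiency bound for this class. The reason is that, under regularity conditions, no estimator of $\tau$ has local asymptotic minimax risk below that of a $\mathcal N(0,v_{\pi^*})$ error; see \citet[Corollary 5.1]{Armstrong} and \citet[Proposition 3.2]{XinMa}. This lower bound is not used in our proofs. The theorem to be proved is that $\hat\tau_n$ has asymptotic variance $v_{\pi^*}$ when the design targets $\pi^*$. We also check that the design satisfies \eqref{eq:ave}.

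\section{Efficient estimation under CARA}

Section 4.1 defines the design and finds its limiting allocation. Section 4.2 derives the limit law of the estimator.

\subsection{Stratified DBCD and its limiting allocation}

Each cell has a working parameter $\theta_{x,w}$ in a locally compact set $\Theta\subset\mathbb R^d$. Its estimate after $n$ subjects is $\hat\theta_{n,x,w}$. A measurable target function $\rho(x,\cdot):\Theta^2\to[0,1]$ gives
\[
\rho_x=\rho(x,\theta_{x,0},\theta_{x,1}),\qquad \hat\rho_{n,x}=\rho(x,\hat\theta_{n,x,0},\hat\theta_{n,x,1}).
\]
Let $q_n(x)$ be the probability, given the past, that subject $n+1$ receives treatment 1 if $X_{n+1}=x$. The design has two phases in each stratum.

\begin{enumerate}
\item[(1)] The first $2n_0$ subjects, $n_0\ge2$, form a balanced permuted block. Thus $q_n(x)=\{n_0-N_n(x,1)\}/\{2n_0-N_n(x)\}$ while $N_n(x)<2n_0$.
\item[(2)] Afterwards $q_n(x)=g(N_n(x,1)/N_n(x),\hat\rho_{n,x})$. Here $g(0,t)=1$, $g(1,t)=0$ and, for a fixed $\gamma\ge0$,
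\[
g(u,t)=\frac{t(t/u)^\gamma}{t(t/u)^\gamma+(1-t)\{(1-t)/(1-u)\}^\gamma},\qquad 0<u<1.
\]
\end{enumerate}
We use only two properties of $g$, both immediate from its definition:
\begin{gather}
g(u,t)\le t\ \text{ if }u>t,\qquad g(u,t)\ge t\ \text{ if }u<t;\label{eq:g1}\\
g(u,t)\to a\ \text{ as }(u,t)\to(a,a),\quad 0<a<1.\label{eq:g2}
\end{gather}

The law of the trial does not depend on how its coins are generated. We may therefore take
\[
W_i=I\{U_i\le q_{i-1}(X_i)\},
\]
where the $U_i$ are i.i.d.\ uniform on $(0,1)$ and independent of all covariates and potential outcomes. Let $\mathcal G_i$ be generated by $X_i$, $U_i$ and $(X_j,Y_j(0),Y_j(1),U_j)_{j<i}$. Then
\begin{equation}\label{eq:fresh}
W_i\text{ is $\mathcal G_i$-measurable, and }Y_i(w)\text{ has law }P_{X_i,w}\text{ given }\mathcal G_i.
\end{equation}

\begin{assumption}\label{a1}
$E\{Y_i(w)^2\}<\infty$ for $w=0,1$.
\end{assumption}

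\begin{assumption}\label{a2}
For each $x$, the function $\rho(x,\cdot)$ is continuous at $(\theta_{x,0},\theta_{x,1})$, and $0<\rho_x<1$.
\end{assumption}

\begin{assumption}\label{a3}
If the responses observed so far in cell $(x,w)$ are $Z_1,\dots,Z_k$, $k\ge n_0$, then $\hat\theta_{n,x,w}$ is a measurable function of them that solves $\sum_{j\le k}\psi_\theta(Z_j)=0$. With $Z\sim P_{x,w}$ and $|\cdot|$ the maximum norm, the function $\psi$ satisfies the conditions of \citet{Huber}:
\begin{enumerate}
\item[(a)] $\psi_\theta(y)$ is measurable in $y$, and the process $\theta\mapsto\psi_\theta(Z)$ is separable in Doob's sense.
\item[(b)] For each $\theta$, $E\sup_{\theta'\in V}|\psi_{\theta'}(Z)-\psi_\theta(Z)|\to0$ as the neighborhood $V$ shrinks to $\theta$.
\item[(c)] $\Psi(\theta)=E\psi_\theta(Z)$ exists for all $\theta$ and has the unique zero $\theta_{x,w}$.
\item[(d)] For some continuous function $b\ge b_0>0$,
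\[
E\sup_\theta\frac{|\psi_\theta(Z)|}{b(\theta)}<\infty,\qquad
E\limsup_{\theta\to\infty}\frac{|\psi_\theta(Z)-\Psi(\theta)|}{b(\theta)}<1\le\liminf_{\theta\to\infty}\frac{|\Psi(\theta)|}{b(\theta)},
\]
where $\theta\to\infty$ means that $\theta$ leaves every compact subset of $\Theta$.
\end{enumerate}
\end{assumption}

\begin{remark}
\citet{XinMa} assume $2+\epsilon$ moments and a differentiable target, and their variance formula presupposes $0<\rho_x<1$. Assumption~\ref{a3} is their third assumption. Their fourth, on the smoothness of the estimating equations, is not needed.
\end{remark}

The first comparison with a fixed coin requires none of these assumptions.

\begin{lemma}\label{lem:coin}
Almost surely, for every $x$,
\[
\liminf_n\hat\rho_{n,x}\le\liminf_n\frac{N_n(x,1)}{N_n(x)}\le\limsup_n\frac{N_n(x,1)}{N_n(x)}\le\limsup_n\hat\rho_{n,x}.
\]
\end{lemma}

\begin{proof}
A coin of bias $a$ would treat $B_n=\sum_{i\le n}I\{X_i=x,U_i\le a\}$ subjects in stratum $x$. Let $D_n=N_n(x,1)-B_n$ be the lead of the design over this coin. By the strong law, almost surely $N_n(x)\to\infty$ and $B_n/N_n(x)\to a$ for all rational $a\in(0,1)$ simultaneously. Fix such a sample path.

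Take a rational $a\in(0,1)$ above $\limsup_n\hat\rho_{n,x}$; if there is none, the upper bound is trivial. For all large $n$, both $a$ and $B_n/N_n(x)$ exceed $\hat\rho_{n,x}$. For these $n$, \eqref{eq:g1} gives
\[
D_n\ge0\ \Longrightarrow\ \frac{N_n(x,1)}{N_n(x)}>\hat\rho_{n,x}\ \Longrightarrow\ q_n(x)<a\ \Longrightarrow\ D_{n+1}\le D_n,
\]
the last step because the design and the coin use the same $U_{n+1}$. If instead $D_n<0$, then $D_{n+1}\le0$. Hence $D_n$ is bounded above, and $\limsup_n N_n(x,1)/N_n(x)\le a$. Let $a$ decrease to $\limsup_n\hat\rho_{n,x}$. For the lower bound, take $a<\liminf_n\hat\rho_{n,x}$ and reverse the inequalities.
\end{proof}

The next lemma is the optional skipping principle of \citet{Doob}, in the form we need.

\begin{lemma}\label{lem:skip}
Under Assumptions \ref{a1} and \ref{a3}, $\hat\mu_n(x,w)\to\mu(x,w)$ and $\hat\theta_{n,x,w}\to\theta_{x,w}$ almost surely on the event that cell $(x,w)$ is infinite.
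\end{lemma}

\begin{proof}
Let $T_k$ be the $k$th index in the cell, with $T_k=\infty$ if there is none, and let $Z_k=Y_{T_k}$ when $T_k<\infty$. For Borel sets $A_j$, put $C_k=\{T_k<\infty,Z_1\in A_1,\dots,Z_k\in A_k\}$, with $C_0$ the sure event. Since $C_{k-1}\cap\{T_k=i\}\in\mathcal G_i$, \eqref{eq:fresh} gives
\[
P(C_k)=\sum_i P(C_{k-1}\cap\{T_k=i\})\,P_{x,w}(A_k)\le P(C_{k-1})P_{x,w}(A_k).
\]
Thus $P\{\text{the cell is infinite and }(Z_k)\in A\}\le P_{x,w}^{\otimes\mathbb N}(A)$ for finite-dimensional rectangles $A$, and hence, by taking countable covers, for all Borel $A$. So whatever holds almost surely for an i.i.d.\ sample holds almost surely in an infinite cell. Apply this to the strong law and to the consistency of roots for i.i.d.\ samples (Lemma~\ref{lem:huber}).
\end{proof}

Call the design \emph{non-starving} if every cell is infinite almost surely.

\begin{theorem}\label{thm:alloc}
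Let Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(i)] Almost surely on the event that both cells of stratum $x$ are infinite, $\hat\rho_{n,x}$, $N_n(x,1)/N_n(x)$ and $q_n(x)$ all converge to $\rho_x$.
\item[(ii)] The design is non-starving if each $\rho(x,\cdot)$ is bounded away from 0 and 1 on compact sets. In particular, this holds if the target is continuous with values in $(0,1)$, or is truncated to $[\epsilon,1-\epsilon]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The first limit follows from Lemma~\ref{lem:skip} and Assumption~\ref{a2}, the second from Lemma~\ref{lem:coin}, and the third from \eqref{eq:g2}.

(ii) Each $\hat\theta_{n,x,w}$ converges in $\Theta$ almost surely, since it is eventually constant in a finite cell and consistent in an infinite one. The estimates therefore lie in a compact set, so $\hat\rho_{n,x}$ stays away from 0 and 1. By Lemma~\ref{lem:coin}, both cells are infinite.
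\end{proof}

\subsection{The limit law of the stratified difference-in-means}

Write $v_\rho$ for $v_\pi$ evaluated at $\pi(x)=\rho_x$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a3} hold and let the design be non-starving. Then
\begin{equation}\label{eq:main}
\hat\tau_n\to\tau\ \text{ a.s.}\qquad\text{and}\qquad\sqrt n(\hat\tau_n-\tau)\xrightarrow{d}\mathcal N(0,v_\rho).
\end{equation}
If $(\rho_x)_{x\in\mathcal X}$ solves \eqref{eq:opt}, then the design satisfies \eqref{eq:ave} and $\hat\tau_n$ achieves the bound $v_{\pi^*}$.
\end{theorem}

\begin{proof}
Strong consistency follows from Lemma~\ref{lem:skip} and $N_n(x)/n\to p(x)$.

For normality, let $W_i^*=I\{U_i\le\rho_{X_i}\}$ be the assignment made by the coin whose bias is the true target. Put
\[
S_n(x,w)=\frac1{\sqrt n}\sum_{i=1}^n I\{X_i=x,W_i=w\}\tilde Y_i(w),
\]
and define $S_n^*(x,w)$ in the same way with $W_i^*$ in place of $W_i$. By \eqref{eq:fresh}, the $i$th summand of $S_n-S_n^*$ has mean zero given $\mathcal G_i$, so it is orthogonal to the earlier summands. Therefore
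\begin{equation}\label{eq:l2}
\begin{aligned}
E\{S_n(x,w)-S_n^*(x,w)\}^2
&=\frac{\sigma^2(x,w)}n\sum_{i=1}^nP(X_i=x,\,W_i\ne W_i^*)\\
&=\frac{p(x)\sigma^2(x,w)}n\sum_{i=1}^nE|q_{i-1}(x)-\rho_x|\longrightarrow0,
\end{aligned}
\end{equation}
by Theorem~\ref{thm:alloc}(i) and bounded convergence.

Once every cell is occupied, the definition of $\hat\tau_n$ gives the usual decomposition \citep{Bugni}
\begin{equation}\label{eq:dec}
\sqrt n(\hat\tau_n-\tau)=\sum_{x}\left\{\frac{N_n(x)}{N_n(x,1)}S_n(x,1)-\frac{N_n(x)}{N_n(x,0)}S_n(x,0)\right\}+\frac1{\sqrt n}\sum_{i=1}^n\{\Delta(X_i)-\tau\}.
\end{equation}
The two ratios tend to $1/\rho_x$ and $1/(1-\rho_x)$. Also $S_n=S_n^*+o_P(1)$ by \eqref{eq:l2}, and $S_n^*=O_P(1)$ because $E\{S_n^*(x,w)^2\}\le\sigma^2(x,w)$. Hence
\[
\sqrt n(\hat\tau_n-\tau)=\frac1{\sqrt n}\sum_{i=1}^n\left[\frac{W_i^*\tilde Y_i(1)}{\rho_{X_i}}-\frac{(1-W_i^*)\tilde Y_i(0)}{1-\rho_{X_i}}+\{\Delta(X_i)-\tau\}\right]+o_P(1).
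\]
The bracket is a fixed function of $(X_i,Y_i(0),Y_i(1),U_i)$, so the summands are i.i.d. Its three terms are centered and orthogonal, and their variances add up to $v_\rho$. The classical central limit theorem now gives \eqref{eq:main}.

Finally, if $(\rho_x)$ solves \eqref{eq:opt}, then $v_\rho=v_{\pi^*}$, and Theorem~\ref{thm:alloc}(i) gives
\[
\frac1n\sum_{i=1}^nr(X_i,W_i)\to\sum_xp(x)\{r(x,1)\rho_x+r(x,0)(1-\rho_x)\}\le c\quad\text{a.s.}\qedhere
\]
\end{proof}

\begin{remark}
Non-starvation is not listed among the assumptions of \citet{XinMa}. It does not follow from them, and their conclusion can fail without it (Example~\ref{ex}). In fact, \eqref{eq:main} implies non-starvation (Proposition~\ref{prop:nec}), so assuming it loses no generality.
\end{remark}

\section{Conclusion}

The efficiency of stratified DBCD follows from two comparisons with fixed coins. Property \eqref{eq:g1} traps the allocation proportion between coins on either side of the target. Property \eqref{eq:g2} then makes the trial agree with an i.i.d.\ trial on all but a vanishing fraction of subjects. The proof applies unchanged to any allocation function with these two properties. It gives no rate or limit law for the allocation proportions, which the finer analysis of \citet{HuZhang} provides; the efficiency theorem needs neither.

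\appendix

\section{Auxiliary Lemma}

The following result and its argument are due to \citet{Huber}. It involves no adaptivity, and we include it to keep the proof self-contained.

\begin{lemma}\label{lem:huber}
Let $Z_1,Z_2,\dots$ be i.i.d.\ with law $P_{x,w}$, and let (a)--(d) of Assumption~\ref{a3} hold. Almost surely, every sequence of roots $t_k$ of $\sum_{j\le k}\psi_{t_k}(Z_j)=0$ converges to $\theta_{x,w}$.
\end{lemma}

\begin{proof}
Write $\mathbb P_kf=k^{-1}\sum_{j\le k}f(Z_j)$. By (b), $\Psi$ is continuous. Together with (a), this makes the suprema below measurable up to null sets.

By (d) and dominated convergence, there is a compact $K\subset\Theta$ such that
\[
EH(Z)<\inf_{\theta\notin K}\frac{|\Psi(\theta)|}{b(\theta)},\qquad\text{where } H=\sup_{\theta\notin K}\frac{|\psi_\theta-\Psi(\theta)|}{b(\theta)}.
\]
A root $t\notin K$ would satisfy $|\Psi(t)|/b(t)\le\mathbb P_kH$. By the strong law, all roots therefore eventually lie in $K$. If $\Theta$ is compact, simply take $K=\Theta$.

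By (b) and (c), each $\theta\ne\theta_{x,w}$ has an open neighborhood $V$ with $EF(Z)<|\Psi(\theta)|$, where $F=\sup_{t\in V}|\psi_t-\psi_\theta|$. A root in $V$ would force $|\mathbb P_k\psi_\theta|\le\mathbb P_kF$, which fails for all large $k$ by the strong law. For each integer $m\ge1$, finitely many such neighborhoods cover $\{\theta\in K:|\theta-\theta_{x,w}|\ge1/m\}$. So all roots eventually lie within $1/m$ of $\theta_{x,w}$.
\end{proof}

\section{Necessity of Non-starvation}

\begin{example}\label{ex}
Take one stratum, Bernoulli$(1/2)$ responses on both arms, $\Theta=\mathbb R$ and $\psi_\theta(y)=y-\theta$. Use the Neyman target $s(\theta_1)/\{s(\theta_0)+s(\theta_1)\}$, where $s(\theta)=\sqrt{\theta(1-\theta)}$, and set it to $1/2$ wherever this formula is undefined. The responses are bounded, the target is smooth near $(1/2,1/2)$, and $\psi$ is linear. All four assumptions of \citet{XinMa} hold, with $b(\theta)=1+|\theta|$.

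With probability $2^{-n_0}(1-2^{1-n_0})>0$, the initial block gives only successes on arm 1 and both outcomes on arm 0. The estimated target is then 0, and it remains 0 as long as arm 1 is not sampled. Since $g(u,0)=0$ for $u>0$, arm 1 is never sampled again. On this event $\hat\tau_n\to1/2$, although $\tau=0$.
\end{example}

\begin{proposition}\label{prop:nec}
Under Assumptions \ref{a1}--\ref{a3}, if \eqref{eq:main} holds, then the design is non-starving.
\end{proposition}

\begin{proof}
Only the law of the observed sequence matters, so we may generate it differently. Draw independently the covariates, an i.i.d.\ list of responses for each cell, and an i.i.d.\ list of uniforms for each stratum. Each subject uses the next unused entries of the relevant lists. The conditional law of each observation given the past is unchanged.

\emph{Step 1: a finite cell ends with the correct mean.} Let $e_{x,w}=\lim_n\hat\mu_n(x,w)-\mu(x,w)$, which is zero for an infinite cell. The variables $e_x=e_{x,1}-e_{x,0}$ are independent, since $e_x$ depends only on the lists of stratum $x$. Consistency gives $\sum_xp(x)e_x=0$ a.s., so each $e_x$ is a.s.\ constant.

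A random walk with negative drift stays nonpositive forever with positive probability. Thus, for any $\delta>0$, with positive probability all running means of list $(x,1)$ are at most $\mu(x,1)+\delta$ and all those of list $(x,0)$ are at least $\mu(x,0)-\delta$. Hence $e_x\le2\delta$, and symmetrically $e_x\ge-2\delta$. So $e_x=0$. A stratum has at most one finite cell, so every $e_{x,w}$ vanishes. In particular, $S_n(x,w)=0$ eventually in every finite cell.

\emph{Step 2: a finite cell has variance zero.} Let $J$ be the random set of infinite cells, and fix $j$ with $P(J=j)>0$. On $\{J=j\}$, each $(x,w)\in j$ has $N_n(x,w)/N_n(x)\to a_{x,w}$. Here $(a_{x,1},a_{x,0})=(\rho_x,1-\rho_x)$ if both cells of the stratum belong to $j$, by Theorem~\ref{thm:alloc}(i), and $a_{x,w}=1$ otherwise.

On this event, Kolmogorov's maximal inequality lets us replace $S_n(x,w)$, up to $o_P(1)$, by $n^{-1/2}$ times the sum of the first $\lfloor np(x)a_{x,w}\rfloor$ centered entries of its list \citep[cf.][]{Anscombe}. These sums are independent of each other and of the covariates. With the ratios also replaced by their limits, the right side of \eqref{eq:dec} becomes a variable whose limit law is centered normal with variance
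\[
v_j=\Var\{\Delta(X_i)\}+\sum_{(x,w)\in j}\frac{p(x)\sigma^2(x,w)}{a_{x,w}}\le v_\rho.
\]
The limit is the same conditionally on $J=j$ \citep[cf.][]{Renyi}. Indeed, this event can be approximated by events involving finitely many list entries, and those entries contribute nothing in the limit. Comparing characteristic functions at 1 with \eqref{eq:main} gives
\[
\exp(-v_\rho/2)=\sum_jP(J=j)\exp(-v_j/2).
\]
Hence $v_j=v_\rho$ whenever $P(J=j)>0$. This forces $\sigma^2(x,w)=0$ for every $(x,w)\notin j$.

\emph{Step 3: such a cell cannot be finite.} If $\sigma^2(x,w)=0$, the estimating equation of the cell is $\Psi(\theta)=0$, so $\hat\theta_{n,x,w}=\theta_{x,w}$. Were this cell finite, the other cell of the stratum would be infinite, and Lemma~\ref{lem:skip} would give $\hat\rho_{n,x}\to\rho_x\in(0,1)$. Lemma~\ref{lem:coin} would then make both cells infinite, a contradiction.
\end{proof}

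\end{document}
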